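\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IL}{\mathbb{L}}
\newcommand{\IW}{\mathbb{W}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\hpen}{\widehat{\mathrm{pen}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf An elementary proof of the oracle inequality\\[.5ex]
for survival functions under multiplicative errors}\\[2ex]
Claude. Autonomous unpublished manuscript
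\end{center}

\begin{abstract}
We revisit the data-driven spectral cut-off estimator of a survival function that Brenner Miguel and Phandoidaen proposed for dependent data observed with multiplicative errors. Their oracle inequality was obtained from Talagrand's inequality after truncating the observations at a random level. We give a short proof which uses neither. The only concentration tool is the Efron--Stein variance bound, applied once to a piecewise power of the estimation error. The argument also weakens the hypotheses: a second moment replaces the moment of order $5/2$, the boundedness condition on the error density disappears, and the penalty constant need only exceed $54$ instead of $96$.
\end{abstract}

{\footnotesize
\noindent\emph{Keywords:} Multiplicative deconvolution, Survival function, Mellin transform, Oracle inequality, Efron--Stein inequality\\
\emph{MSC 2020 subject classifications:} Primary 62G05; secondary 62N02, 60E15.}

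\section{Introduction}

Let $X_1,\dots,X_n$ be positive random variables with a common unknown survival function $S(x)=\IP(X_1>x)$. The task is to recover $S$ from the observations
\[
Y_j=X_jU_j,\qquad j=1,\dots,n,
\]
where the errors $U_1,\dots,U_n$ are i.i.d.\ with a known density $g$ on $\IR_+=(0,\infty)$ and are independent of $(X_1,\dots,X_n)$. The $X_j$ may depend on each other in any way.

With uniform errors this is the multiplicative censoring model of \cite{Vardi}. For general errors, the Mellin transform was used in \cite{BG} to estimate the density at a point, and in \cite{BCJ} to estimate it globally by a spectral cut-off. Brenner Miguel and Phandoidaen \cite{BP} carried the latter method over to survival functions and dependent data. Their main result, \cite[Theorem 3.1]{BP}, is an oracle inequality for a cut-off chosen by penalisation in the spirit of \cite{BBM}. It is the subject of this note. Statement numbers in \cite{BP} refer to the arXiv version of July 2021.

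The proof in \cite{BP} writes the stochastic error as the supremum of an empirical process and conditions on the $X_j$. The process is then cut at a random level of order $\sqrt n/\log n$. Talagrand's inequality \cite{Tal,KR} handles the bounded part, a moment of order $5/2$ handles the rest, and three auxiliary events control the empirical means involved. The later treatment of i.i.d.\ samples in \cite[Proposition 2.2]{BJS} also combines truncation with Talagrand's inequality. We know of no earlier proof that avoids these two steps.

\paragraph{Idea of the proof}
The stochastic error is the norm $Z$ of a sum of conditionally independent vectors in a Hilbert space. The Efron--Stein inequality bounds its fluctuations by two terms. One is the largest variance in a single direction. It is non-random, and we need a high power of it. The other is the error of an empirical covariance operator. It is random, and we can afford only its second moment. Applying the inequality to $\psi(Z-2)$, with $Z$ normalised and $\psi(x)=\min\{x_+^2,x_+^p\}$, produces exactly these two powers. The covariance operator is then dealt with by Pythagoras' theorem.

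\paragraph{Relation to known arguments}
Conditioning on the $X_j$ is taken from \cite{BP}, and the deterministic Lemma \ref{lem:select} is a variant of the usual first step in model selection, compare \cite[(2.12)]{BJS}. Applying a variance inequality to a function of the quantity of interest is an established device; see \cite{AS}, \cite[Lemma 3]{BBLM} and \cite[Chapter 3]{BLM}. The statement of Lemma \ref{lem:key} could also be deduced from the Fuk--Nagaev inequality of Einmahl and Li \cite{EL}. Their proof, however, again rests on Talagrand's inequality and truncation, together with the Hoffmann-J{\o}rgensen inequality. None of these results is invoked below. Apart from elementary inequalities we use only Plancherel's theorem.

\medskip
In summary, we provide
\begin{itemize}
\item a direct proof of the required deviation bound for unbounded summands (Lemma \ref{lem:key}), and
\item a self-contained proof of the oracle inequality, for the same estimator and under weaker assumptions (Theorem \ref{thm:main} and Corollary \ref{cor:BP}).
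\end{itemize}

Section \ref{sec:minimax} introduces the estimator and the minimax benchmark. Section \ref{sec:dd} states the oracle inequality, and Section \ref{sec:app} contains the proofs. The oracle inequality needs only Sections \ref{app:ineq} and \ref{app:dd}. Section \ref{app:minimax} adds a brief proof of the lower bound by the standard method of Assouad, so that the optimality of the estimator can be checked from this note alone.

\section{Minimax}\label{sec:minimax}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\IL^2(\IR_+)$, and $\IE_{|X}$ for the expectation given $X_1,\dots,X_n$. The means $\sigma_X,\sigma_U$ and $\sigma_Y=\sigma_X\sigma_U$ of $X_1,U_1$ and $Y_1$ are assumed finite. The sample means of the $X_j$ and the $Y_j$ are $\widehat\sigma_X$ and $\widehat\sigma_Y$. The letter $C$ stands for finite constants that depend only on the indicated arguments and may change from line to line.

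\paragraph{Mellin transform}
Put $\sM_c[h](t):=\int_0^\infty x^{c-1+it}h(x)\,dx$ and $\sM:=\sM_{1/2}$. Since $\sM[h]$ is the Fourier transform of $z\mapsto e^{z/2}h(e^z)$, the map $\sM$ extends to an isomorphism from $\IL^2(\IR_+)$ onto $\IL^2(\IR)$ with
\begin{equation}\label{eq:planch}
\langle h_1,h_2\rangle=\frac1{2\pi}\int_\IR\sM[h_1](t)\,\overline{\sM[h_2](t)}\,dt .
\end{equation}
The unobserved empirical survival function $\widehat S_X:=n^{-1}\sum_j\Ii_{(0,X_j)}$ has the transform
\[
\sM[\widehat S_X](t)=\frac1n\sum_{j=1}^n\frac{X_j^{1/2+it}}{1/2+it},
\]
whose mean is $\sM[S](t)$ by Fubini's theorem. Note that $\|S\|^2\le\int_0^\infty S=\sigma_X$.

\paragraph{Estimation strategy}
As in \cite{BP}, suppose that for some $\gamma>1/2$ and $c_1,c_2>0$,
\begin{equation}
c_1(1+t^2)^{-\gamma/2}\le|\sM_{3/2}[g](t)|\le c_2(1+t^2)^{-\gamma/2},\qquad t\in\IR. \tag*{\textbf{[G1]}}
\end{equation}
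For real $k>0$ let
\[
q(t):=\frac1{(1/2+it)\sM_{3/2}[g](t)},\qquad \Delta_g(k):=\frac1{2\pi}\int_{-k}^k|q(t)|^2dt .
\]
The spectral cut-off estimator of \cite{BP} can be written as
\[
\widehat S_k:=\frac1n\sum_{j=1}^n\varphi_{k,Y_j},\qquad
\varphi_{k,y}(x):=\frac1{2\pi}\int_{-k}^k(y/x)^{1/2+it}q(t)\,dt .
\]
The function $\varphi_{k,y}$ is real because $q(-t)=\overline{q(t)}$. It satisfies
\begin{equation}\label{eq:phi}
\sM[\varphi_{k,y}](t)=\Ii_{[-k,k]}(t)\,y^{1/2+it}q(t),\qquad\|\varphi_{k,y}\|^2=y\,\Delta_g(k).
\end{equation}
Define $S_k$ by $\sM[S_k]=\Ii_{[-k,k]}\sM[S]$, and split the stochastic error into
\[
A_k:=\|\widehat S_k-\IE_{|X}\widehat S_k\|^2\quad\text{and}\quad D_k:=\|\IE_{|X}\widehat S_k-S_k\|^2 .
\]
Both are non-decreasing in $k$ by \eqref{eq:planch}. As $\IE(U_1^{1/2+it})=\sM_{3/2}[g](t)$, the transform of $\IE_{|X}\widehat S_k$ is $\Ii_{[-k,k]}\sM[\widehat S_X]$. Hence
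\begin{equation}\label{eq:D}
\IE(D_k)=\frac1{2\pi}\int_{-k}^k\Var(\sM[\widehat S_X](t))\,dt .
\end{equation}
Conditional independence and \eqref{eq:phi} give $\IE(A_k)\le\sigma_Y\Delta_g(k)/n$. By orthogonality we recover the bound of \cite[Theorem 2.2]{BP} for a fixed cut-off,
\begin{equation}\label{eq:fixed}
\IE\|\widehat S_k-S\|^2\le\|S-S_k\|^2+\sigma_Y\Delta_g(k)/n+\IE(D_k).
\end{equation}

\paragraph{Non-parametric rate}
Under \textbf{[G1]}, $|q(t)|^2$ lies between two positive multiples of $(1+t^2)^{\gamma-1}$. Put $\eta:=\min\{1,2\gamma-1\}/3$. For $k\ge1$ it follows that
\begin{equation}\label{eq:growth}
C(g)^{-1}k^{2\gamma-1}\le\Delta_g(k)\le C(g)k^{2\gamma-1},\qquad
\max_{|t|\le k}|q(t)|^2\le C(g)k^{-3\eta}\Delta_g(k).
\end{equation}
The Mellin--Sobolev class $\IW^s_{1/2}(L)$ consists of the survival functions with
\[
\int_\IR(1+|t|)^{2s}|\sM[S](t)|^2dt\le L\quad\text{and}\quad
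\Var(\sM[\widehat S_X](t))\le\frac{L}{n(1+|t|)}\ \text{ for all }t .
\]
On this class $\|S-S_k\|^2\le Lk^{-2s}$. So \eqref{eq:fixed} is of order $n^{-2s/(2s+2\gamma-1)}$ at the cut-off
\begin{equation}\label{eq:K}
K:=\lfloor n^{1/(2s+2\gamma-1)}\rfloor .
\end{equation}
The matching lower bound is \cite[Theorem 2.9]{BP}.

\begin{prop}\label{prop:lower}
Let $s,\gamma\in\IN$ and let the $X_j$ be i.i.d. Suppose that $g$ vanishes outside $[0,1]$, and that $\sM[g]$ exists and satisfies $|\sM[g](t)|\le C(g)(1+t^2)^{-\gamma/2}$. There are $c_g,L_{s,g}>0$ such that every estimator $\widehat S$ obeys
\[
\sup_{S\in\IW^s_{1/2}(L)}\IE\|\widehat S-S\|^2\ge c_g\,n^{-2s/(2s+2\gamma-1)},\qquad n\in\IN,\ L\ge L_{s,g}.
\]
\end{prop}

\section{Data-driven method}\label{sec:dd}

The choice \eqref{eq:K} requires knowledge of $s$. To select the cut-off from the data, fix a non-empty set
\[
\sK_n\subseteq\{k\in\{1,\dots,n\}:\Delta_g(k)\le n\}.
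\]
In \cite{BP} the constraint is printed as $\Delta_g(k)\le n^{-1}$. This leaves no candidates for large $n$ and is evidently meant to be $\Delta_g(k)\le n$; our formulation covers both readings. For $\chi>0$ let
\[
\pen(k):=\chi\sigma_Y\Delta_g(k)/n,\qquad\hpen(k):=2\chi\widehat\sigma_Y\Delta_g(k)/n .
\]
The selection rule of \cite{BP} is
\begin{equation}\label{eq:khat}
\widehat k\in\argmin_{k\in\sK_n}\big\{-\|\widehat S_k\|^2+\hpen(k)\big\}.
\end{equation}

\begin{thm}\label{thm:main}
Assume \textbf{[G1]} with $\gamma>1/2$, and $\IE(Y_1^2)<\infty$. For every $\chi>54$,
\begin{align*}
\IE\|\widehat S_{\widehat k}-S\|^2\le{}&\min_{k\in\sK_n}\big(2\|S-S_k\|^2+6\,\pen(k)\big)
+\frac{C(g,\chi)}{\sigma_X}\Big(\frac{\IE(X_1^2)}n+\Var(\widehat\sigma_X)\Big)\\
&+\frac3\pi\int_{-n}^n\Var(\sM[\widehat S_X](t))\,dt .
\end{align*}
\end{thm}

Since $\IE(X_1^2)\le\IE(X_1^{5/2})^{4/5}$, this contains the original theorem. The assumption $\|xg\|_\infty<\infty$ made there is not needed.

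\begin{cor}[{\cite[Theorem 3.1]{BP}}]\label{cor:BP}
Assume \textbf{[G1]} with $\gamma>1/2$, $\IE(Y_1^{5/2})<\infty$ and $\chi>96$. With a constant $C$ that depends only on $\chi$, $g$, $\sigma_X$ and $\IE(X_1^{5/2})$,
\begin{align*}
\IE\|\widehat S_{\widehat k}-S\|^2\le{}&6\min_{k\in\sK_n}\big(\|S-S_k\|^2+\pen(k)\big)\\
&+C\Big(\frac1n+\Var(\widehat\sigma_X)+\int_{-n}^n\Var(\sM[\widehat S_X](t))\,dt\Big).
\end{align*}
\end{cor}

Dependence enters through the same two variances as in \cite{BP}. The consequences drawn there for $\beta$-mixing sequences and Bernoulli shifts therefore carry over. As for rates, let $\sK_n$ be the full set above, let $S\in\IW^s_{1/2}(L)$ with $s\ge1/2$, and let $\Var(\widehat\sigma_X)=O(1/n)$. The remainder is then $O(\log(n)/n)$, and $K\in\sK_n$ for large $n$. Thus $\widehat S_{\widehat k}$ attains the rate $n^{-2s/(2s+2\gamma-1)}$.

\section{Appendix}\label{sec:app}

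\subsection{Useful inequalities}\label{app:ineq}

Let $F$ be a square-integrable function of independent variables $\xi_1,\dots,\xi_n$, and let $(\xi_j')$ be an independent copy of $(\xi_j)$. Write $F^{(j)}$ for the value of $F$ when $\xi_j$ is replaced by $\xi_j'$. The Efron--Stein inequality \cite{ES,Steele} states that
\begin{equation}\label{eq:ES}
\Var(F)\le\sum_{j=1}^n\IE\,(F-F^{(j)})_+^2 .
\end{equation}
We recall the reason. Let $\IE_j$ integrate over $\xi_j$ only. Then $F-\IE F$ is the sum of the orthogonal martingale increments $\IE(F-\IE_jF\mid\xi_1,\dots,\xi_j)$. By Jensen's inequality and symmetry, the $j$-th increment has second moment at most $\IE(F-\IE_jF)^2=\frac12\IE(F-F^{(j)})^2=\IE(F-F^{(j)})_+^2$.

\begin{lem}\label{lem:key}
Let $\xi_1,\dots,\xi_n$ be independent random vectors in a real separable Hilbert space with $\IE\|\xi_j\|^4<\infty$, and let $Z:=\|\sum_j(\xi_j-\IE\xi_j)\|$. Suppose that $a,\varepsilon>0$ satisfy
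\[
\sum_j\IE\|\xi_j\|^2\le a,\qquad\sup_{\|h\|\le1}\sum_j\IE\langle h,\xi_j\rangle^2\le\varepsilon a .
\]
Then for every $p\ge2$,
\[
\IE(Z^2-9a)_+\le C(p)\Big(a\varepsilon^p+\frac1a\sum_j\IE\|\xi_j\|^4\Big).
\]
\end{lem}

\begin{proof}
By scaling we may take $a=1$. Put $d_j:=\xi_j-\xi_j'$, and let $R$ be the Hilbert--Schmidt norm of $\sum_j(d_j\otimes d_j-\IE(d_j\otimes d_j))$. The summands are independent and centred, so
\[
\IE(R^2)\le\sum_j\IE\|d_j\|^4\le16\sum_j\IE\|\xi_j\|^4 .
\]
Moreover $\sum_j\langle h,d_j\rangle^2\le2\varepsilon+R=:V$ for all unit vectors $h$ simultaneously. If $Z>0$, the unit vector $h$ in the direction of $\sum_j(\xi_j-\IE\xi_j)$ satisfies $Z^{(j)}\ge Z-\langle h,d_j\rangle$. Therefore
\begin{equation}\label{eq:V}
\sum_j(Z-Z^{(j)})_+^2\le V .
\end{equation}

Let $\psi(x):=\min\{x_+^2,x_+^p\}$, $F:=\psi(Z-2)$ and $r:=2p\sqrt V$. Note that $\IE(F^2)\le\IE(Z^4)<\infty$. On $\IR_+$ the ratio $\psi(x)/x$ increases, and $0\le\psi'(x)\le p\psi(x)/x$ for $x\neq1$. Thus $\psi(x)-\psi(y)\le p(x-y)\psi(x)/x$ whenever $x>0$ and $y\le x$. On $\{Z>2\}$, \eqref{eq:V} now gives
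\[
\sum_j(F-F^{(j)})_+^2\le\frac{r^2}4\Big(\frac{\psi(Z-2)}{Z-2}\Big)^2\le\frac{F^2+\psi(r)^2}4 .
\]
The last step follows by distinguishing $r\le Z-2$ from $r>Z-2$. On $\{Z\le2\}$ the left-hand side vanishes.

Since $\IE(Z^2)\le1$, we have $\IP(F\ne0)\le1/4$, and so $(\IE F)^2\le\IE(F^2)/4$ by the Cauchy--Schwarz inequality. With \eqref{eq:ES} we obtain
\[
\tfrac34\IE(F^2)\le\Var(F)\le\tfrac14\IE(F^2)+\tfrac14\IE(\psi(r)^2).
\]
As $r^2\le\max\{16p^2\varepsilon,8p^2R\}$, it follows that
\[
2\,\IE(F^2)\le\IE\min\{r^4,r^{2p}\}\le(16p^2\varepsilon)^p+64p^4\,\IE(R^2).
\]
Finally $(Z^2-9)_+\le9F^2$, because $Z\le3(Z-2)^2=3F$ when $Z\ge3$.
\end{proof}

\subsection{Proof of Section \ref{sec:minimax}}\label{app:minimax}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Like \cite{BP}, we perturb $e^{-x}$ by bumps. We compare the hypotheses one bump at a time, which is Assouad's method \cite[Chapter 2]{Tsy}.

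Fix a non-zero real $\zeta\in C_c^\infty((0,1))$ with Fourier transform $\widehat\zeta$. Take $K$ from \eqref{eq:K} and $\delta^2:=\kappa K^{2\gamma-1}/n\le\kappa K^{-2s}$, where $\kappa\in(0,1]$ will be chosen small in terms of $g$. For $\theta\in\{0,1\}^K$ set
\[
S_\theta(x):=e^{-x}+\delta\sum_{l=0}^{K-1}\theta_lB_l(x),\qquad B_l(x):=x^{1/2}\zeta^{(\gamma)}(K\log x-l).
\]
The $B_l$ have disjoint supports $I_l\subset[1,e]$, and they satisfy $|B_l'|\le C(\gamma)K$ and $\|B_l\|^2\ge\|\zeta^{(\gamma)}\|^2/K$. For small $\kappa$, the function $f_\theta:=-S_\theta'$ is thus a density between $e^{-x}/2$ and $3e^{-x}/2$.

The variance condition of $\IW^s_{1/2}(L)$ holds for $L\ge8$, since $n\Var(\sM[\widehat S_X](t))\le\frac32(1/4+t^2)^{-1}$. The transform $\Gamma(1/2+it)$ of $e^{-x}$ decays exponentially. Further, $\sM[\sum_l\theta_lB_l]$ is the Fourier transform of $e^z\sum_l\theta_l\zeta^{(\gamma)}(Kz-l)$. This function is supported in $[0,1]$, and its derivatives of order at most $s$ are bounded by $C(s,\gamma)K^s$. Hence all $S_\theta$ lie in $\IW^s_{1/2}(L_{s,g})$ for a suitable $L_{s,g}$.

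Under $\theta$, the density of $Y_1$ is $(f_\theta*g)(y):=\int_0^1f_\theta(y/u)g(u)u^{-1}du$. On $(0,e]$ it is at least $\frac12\int_0^1e^{-e/u}g(u)u^{-1}du>0$. If $\theta'$ differs from $\theta$ only in coordinate $l$, the two densities differ by $\pm\delta B_l'*g$, which vanishes outside $(0,e]$. Integration by parts gives
\[
|\sM[B_l'](t)|=|1/2-it|\,K^{-1}|t/K|^\gamma\,|\widehat\zeta(t/K)|.
\]
Since $\sM[B_l'*g]=\sM[B_l']\sM[g]$, \eqref{eq:planch} yields $\|B_l'*g\|^2\le C(g)K^{1-2\gamma}$. The chi-square divergence of the two densities is therefore at most $C(g)\kappa/n\le1/(2n)$. Consequently the laws of the two samples are at total variation distance at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$.

The sum of $\int_{I_l}(\widehat S-S_\theta)^2$ and $\int_{I_l}(\widehat S-S_{\theta'})^2$ is always at least $\delta^2\|B_l\|^2/2$. So their expectations, under $\theta$ and $\theta'$ respectively, add up to at least $\delta^2\|B_l\|^2/4$. Averaging over $\theta$ and summing over $l$ bounds the maximal risk below by $\delta^2\|\zeta^{(\gamma)}\|^2/8$. It remains to note that $\delta^2\ge2^{1-2\gamma}\kappa\,n^{-2s/(2s+2\gamma-1)}$.
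\end{proof}

\subsection{Proof of Section \ref{sec:dd}}\label{app:dd}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both factors in $\IE(Y_1^2)=\IE(X_1^2)\IE(U_1^2)$ are finite. Put
\[
N_k:=\|\widehat S_k-S_k\|^2,\qquad W:=\max_{k\in\sK_n}\big(3N_k-\hpen(k)\big)_+ ,
\]
and let $\widetilde\sigma:=\IE_{|X}\widehat\sigma_Y=\sigma_U\widehat\sigma_X$ and $v:=\max\{\sigma_Y,\widetilde\sigma\}$. Two lemmata are needed; their proofs follow this one.

\begin{lem}\label{lem:select}
For every $k\in\sK_n$ we have $\|\widehat S_{\widehat k}-S\|^2\le2\|S-S_k\|^2+3\,\hpen(k)+W$.
\end{lem}

\begin{lem}\label{lem:max}
The variable $M:=\max_{k\in\sK_n}(A_k-18v\Delta_g(k)/n)_+$ satisfies
\[
\IE(M)\le C(g)\frac{\IE(Y_1^2)}{\sigma_Yn}.
\]
\end{lem}

Since $\IE\,\hpen(k)=2\,\pen(k)$, it remains to bound $\IE(W)$. For $k\in\sK_n$ we have $N_k\le2A_k+2D_n$ and $\Delta_g(k)\le n$. Hence
\[
W\le6M+6D_n+(108v-2\chi\widehat\sigma_Y)_+ .
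\]
Lemma \ref{lem:max} and \eqref{eq:D} take care of the first two terms. The third is at most $(T-b)_+\le T^2/(4b)$, where
\[
T:=2\chi\big(|\widetilde\sigma-\sigma_Y|+|\widehat\sigma_Y-\sigma_Y|\big),\qquad b:=(2\chi-108)\sigma_Y>0 .
\]
Conditioning on the $X_j$ shows that
\[
\Var(\widetilde\sigma)\le\Var(\widehat\sigma_Y)\le\IE(Y_1^2)/n+\sigma_U^2\Var(\widehat\sigma_X).
\]
The third term therefore has mean at most
\[
\frac{2\chi^2}{(\chi-54)\sigma_Y}\Big(\frac{\IE(Y_1^2)}n+\sigma_U^2\Var(\widehat\sigma_X)\Big).
\]
Absorbing the moments of $U_1$ into $C(g,\chi)$ proves the theorem.
\end{proof}

\paragraph{Proofs of the lemmata}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Write $m:=\widehat k$, $b_k:=\|S-S_k\|^2$ and $P_k:=\hpen(k)$. By \eqref{eq:planch} the loss equals $b_m+N_m$. For $l\le l'$, the differences $S_{l'}-S_l$ and $(\widehat S_{l'}-\widehat S_l)-(S_{l'}-S_l)$ have squared norms $b_l-b_{l'}$ and $N_{l'}-N_l$. Likewise $\|\widehat S_{l'}-\widehat S_l\|^2=\|\widehat S_{l'}\|^2-\|\widehat S_l\|^2$.

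If $m\le k$, then \eqref{eq:khat} gives $\|\widehat S_k-\widehat S_m\|^2\le P_k$. Thus $b_m-b_k\le2P_k+2(N_k-N_m)$, and
\[
b_m+N_m\le b_k+2P_k+2N_k\le b_k+3P_k+W .
\]
If $m>k$, then \eqref{eq:khat} gives $P_m-P_k\le\|\widehat S_m-\widehat S_k\|^2\le2(b_k-b_m)+2N_m$. Thus
\[
b_m+N_m\le2b_k+P_k+3N_m-P_m\le2b_k+P_k+W .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Fix a real number $k\ge1$. We first bound the second moment in the direction of a real function $h$ with $\|h\|\le1$. By \eqref{eq:planch} and \eqref{eq:phi},
\[
\rho(y):=y^{-1/2}\langle\varphi_{k,y},h\rangle=\frac1{2\pi}\int_{-k}^ky^{it}q(t)\overline{\sM[h](t)}\,dt
\]
satisfies $\rho^2\le\Delta_g(k)$. Plancherel's theorem in the variable $\log y$ gives $\int_0^\infty\rho(y)^2y^{-1}dy\le\max_{|t|\le k}|q(t)|^2$. In view of \eqref{eq:growth},
\[
\int_0^\infty\rho(y)^6\,\frac{dy}y\le C(g)k^{-3\eta}\Delta_g(k)^3 .
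\]
The function $u\mapsto ug(u)$ belongs to $\IL^2(\IR_+)$, because its transform $\sM_{3/2}[g]$ is square-integrable for $\gamma>1/2$. H\"older's inequality with three equal exponents now yields, for every $x>0$,
\begin{align}
\IE\langle\varphi_{k,xU_1},h\rangle^2
&=x\int_0^\infty ug(u)\rho(xu)^2du\notag\\
&\le x\Big(\int_0^\infty u^2g(u)^2du\int_0^\infty u^2g(u)\,du\int_0^\infty\rho(xu)^6\,\frac{du}u\Big)^{1/3}\notag\\
&\le C(g)k^{-\eta}\,x\sigma_U\Delta_g(k).\label{eq:weak}
\end{align}

Given $X_1,\dots,X_n$, the vectors $\xi_j:=\varphi_{k,Y_j}/n$ are independent, and $\|\xi_j\|^2=Y_j\Delta_g(k)/n^2$. By this identity and \eqref{eq:weak}, Lemma \ref{lem:key} applies conditionally with
\[
Z^2=A_k,\qquad a=v\Delta_g(k)/n,\qquad\varepsilon=C(g)k^{-\eta}.
\]
Choose $p:=12\gamma$. Then $p\eta\ge2(2\gamma-1)$, so $\varepsilon^p\le C(g)\Delta_g(k)^{-2}$ by \eqref{eq:growth}. We take expectations and use $v\ge\sigma_Y$ and $\IE(v)\le2\sigma_Y\le2\IE(Y_1^2)/\sigma_Y$. This gives
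\begin{equation}\label{eq:single}
\IE\Big(A_k-\frac{9v\Delta_g(k)}n\Big)_+\le C(g)\frac{\IE(Y_1^2)}{\sigma_Yn}\Big(\frac1{\Delta_g(k)}+\frac{\Delta_g(k)}n\Big).
\end{equation}

The function $\Delta_g$ is continuous, strictly increasing and unbounded. So there are real numbers $1=k_0<k_1<\dots$ with $\Delta_g(k_l)=2^l\Delta_g(1)$. For $k\in\sK_n$, the first $k_l\ge k$ satisfies $A_k\le A_{k_l}$ and $\Delta_g(k_l)\le2\Delta_g(k)\le2n$. Consequently
\[
M\le\sum_{l:\,\Delta_g(k_l)\le2n}\Big(A_{k_l}-\frac{9v\Delta_g(k_l)}n\Big)_+ .
\]
Over these $l$, the last bracket in \eqref{eq:single} forms two geometric series with total at most $2/\Delta_g(1)+4$. The lemma follows.
\end{proof}

\end{document}
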